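# A UNIVERSAL PENALTY THRESHOLD FOR CAUSAL TEMPORAL REGIME STRUCTURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many multivariate time series move between a few recurring regimes, each with its own causal graph. CASTOR estimates the regimes and the graphs together by maximizing a log-likelihood with a penalty $\lambda$ per edge, over partitions whose regimes last at least $\zeta$ steps. Its guarantee compares large-sample limits of this score and asks for $\lambda$ to be small. We analyze the score computed from one finite trajectory, uniformly over all admissible partitions, and determine which penalties work. They form a window, and we find the sharp constant at both ends. Inside the window, the maximizer has the right number of regimes, the right graphs and almost the right partition. Below it, the maximizer has too many regimes. Above it, edges are lost. The lower end is $\gamma\zeta^{-1}\max_u\pi_u/s_u$, where regime $u$ occupies a fraction $\pi_u$ of the time and has $s_u$ edges. The number $\gamma\in[1/\pi,5/2]$ is defined by a switching problem for Brownian motion. It is the same in every dimension, for linear, neural and nonparametric mechanisms, and for Gaussian, non-Gaussian and heteroscedastic noise. The number of regime changes may grow linearly with the length of the series.

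## 1 INTRODUCTION

The causal links among the components of a multivariate time series (MTS) often change with the state of the system. Climate records and brain recordings, for instance, return many times to a small number of regimes. The regimes are not observed, so their number, their time indices and their graphs must all be learned from the same trajectory.

CASTOR (Rahmani & Frossard, 2023) does this with a single score. The main theorem of that paper concerns additive Gaussian noise. It states that, with enough data and a small enough penalty, the truth scores higher than any estimate having a wrong edge or a regime unlike all the true ones. The proof also concludes that the optimum has the true number of regimes.

That argument applies the law of large numbers to a fixed partition. The maximizer, however, chooses among exponentially many partitions after seeing the data. It can cut one true regime in two according to the local sign of the noise. Because regimes may recur, it pays for one extra graph and profits all along the series. A guarantee for the actual maximizer must therefore bound the penalty from below, and we find this bound exactly. Our contributions are as follows.

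- We prove a finite-sample recovery theorem that is uniform over all admissible partitions and needs no bound on the number of estimated regimes.
- We determine the window of valid penalties, with matching converses at both ends. The lower end involves a universal constant $\gamma$.
- We allow non-Gaussian and heteroscedastic noise, and we replace exact stationarity within regimes by a stability condition.
- We deduce that $\lambda=3/\zeta$ works for every model covered once $\zeta$ is large, whereas penalties of BIC order overestimate the number of regimes.

## 2 FRAMEWORK

We observe $X_t\in\mathbb R^d$ for $t=1,\dots,T$, together with $L\ge1$ initial values. Write $Y_t=(X_{t-1},\dots,X_{t-L})$ and $Z_t=(X_t,Y_t)$.

**Definition 1** *(Temporal causal graph).* A temporal causal graph $G$ gives each component $i$ lagged parents $\mathbf{Pa}^i_G(<t)$ among the coordinates of $Y_t$ and instantaneous parents $\mathbf{Pa}^i_G(t)$ among those of $X_t$. The instantaneous edges are acyclic. The number of edges is $|G|$.

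The score charges nothing for an edgeless graph, so we require all graphs to have an edge. To admit the edgeless graph, read $|G|$ as the number of edges plus one. Nothing else changes.

A *run* of a set of times is a maximal interval contained in it. A partition of $\{1,\dots,T\}$ into nonempty cells is *admissible* if every run of every cell has at least $\zeta$ points, where $\zeta$ is an integer.

**Definition 2** *(MTS with multiple regimes).* The MTS has $K$ regimes if there is a deterministic admissible partition $\mathcal E^*=(\mathcal E^*_u)_{u\le K}$ and there are graphs $\mathcal G^*=(\mathcal G^{*,u})_{u\le K}$ such that
$$X^i_t=g^u_i\big(\mathbf{Pa}^i_{\mathcal G^{*,u}}(<t),\mathbf{Pa}^i_{\mathcal G^{*,u}}(t),\epsilon^i_t\big),\qquad t\in\mathcal E^*_u. \tag{1}$$
The noises are independent of each other and of $Y_1$, and their laws depend only on $i$ and $u$.

Let $p^u(x\mid y)$ be the conditional density of $X_t$ given $Y_t$ in regime $u$. Let $J$ be the total number of runs of $\mathcal E^*$, and put
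$$\pi_u=|\mathcal E^*_u|/T,\qquad s_u=|\mathcal G^{*,u}|,\qquad s^*=\textstyle\sum_u s_u.$$

**Model classes.** Each graph $G$ comes with a class $\mathcal F_G$ of positive continuous conditional densities $f(z)=f(x\mid y)$ that factorize along $G$. Let $\mathcal F=\bigcup_G\mathcal F_G$. Fix a tail exponent $\nu\ge1$, equal to $2$ for Gaussian noise, and set
$$w(z)=(1+|z|)^\nu,\qquad \operatorname{dist}(f,f')=\sup_z\frac{|\log f(z)-\log f'(z)|}{w(z)^2}.$$
Let $H$ be the logarithm of the smallest size of a $\zeta^{-2}$-net of $\mathcal F$.

Under our assumptions, regime $u$ run alone has a stationary law for $Z_t$. We denote its expectation by $\mathbb E_u$. The Kullback–Leibler rate of $f$ in regime $u$ is $\Delta_u(f)=\mathbb E_u\log(p^u/f)$.

**Definition 3** *(Correct graph).* A graph $G$ is *correct for $u$* if $p^u\in\mathcal F_G$ and $|G|=s_u$.

In an identifiable model, $\mathcal G^{*,u}$ is the only correct graph. This includes the model of CASTOR (Proposition 2).

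## 3 THE SCORE AND ITS CRITICAL PENALTIES

A *candidate* is an admissible partition $\mathcal E=(\mathcal E_j)_{j\le m}$, with $m$ arbitrary, together with graphs $\mathcal G=(\mathcal G^j)_{j\le m}$. Its CASTOR score is
$$\mathcal S(\mathcal G,\mathcal E)=\max_{f^j\in\mathcal F_{\mathcal G^j}}\ \frac1T\sum_{j=1}^m\sum_{t\in\mathcal E_j}\log f^j(Z_t)-\lambda\sum_{j=1}^m|\mathcal G^j|. \tag{2}$$

### 3.1 SPLITTING A REGIME

For an integer $n\ge1$, let $\mathcal A_n$ consist of the sets $E\subset(0,n]$ such that both $E$ and its complement are unions of left-open, right-closed intervals of length at least one. For a standard Brownian motion $B$, let $B(E)$ be the sum of its increments over $E$, and let $|E|$ be the length of $E$. Define
$$M_n(\mu)=\mathbb E\sup_{E\in\mathcal A_n}\big(B(E)-\mu|E|\big),\qquad M(\mu)=\sup_n\frac{M_n(\mu)}n,\qquad \gamma=2\sup_{\mu\in\mathbb R}M(\mu)M(-\mu).$$

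**Proposition 1.** *We have $M_n(\mu)/n\to M(\mu)\in[0,\infty)$, $M(-\mu)=M(\mu)+\mu$, and $1/\pi\le\gamma\le5/2$.*

*Proof.* See Appendix B.

The lower critical penalty is
$$\lambda_-=\frac\gamma\zeta\,\max_u\frac{\pi_u}{s_u}.$$
Informally, a density at distance $\zeta^{-1/2}$ from $p^u$ has a log-likelihood ratio that looks Brownian on the time scale $\zeta$. Switching between two such densities with hindsight raises the score by $\gamma\pi_u/\zeta$, while the second graph costs $\lambda s_u$.

### 3.2 MERGING REGIMES AND DELETING EDGES

The upper critical penalty is the smallest loss of fit per edge saved:
$$\lambda_+=\min\ \frac{\sum_u\pi_u\min_j\Delta_u(f^j)}{s^*-\sum_j|G^j|}.$$
The minimum runs over all nonempty lists $(G^j,f^j)_j$ with $f^j\in\mathcal F_{G^j}$ and $\sum_j|G^j|<s^*$. If there is no such list, $\lambda_+=\infty$.

## 4 THEORETICAL GUARANTEES

We use four assumptions, stated precisely in Appendix A. The classes are compact (Assumption 1). The true regimes are distinct and their graphs are as sparse as possible (Assumption 2). Each regime is stable (Assumption 3). The classes are regular near the truth (Assumption 4).

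For $\eta,\delta\in(0,1)$, put $\ell=\lceil\log\zeta\rceil$ and $\Lambda=J+H+\log(1/\delta)$. Our sample size condition is
$$\min_u\pi_u\ge\eta,\qquad T\ge\zeta\,\ell^{12}\Lambda. \tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and fix $\eta\in(0,1)$. There is $\zeta_0$, depending only on $\eta$, the classes, the mechanisms, and the laws of the noises and of $Y_1$, with the following property. If $\zeta\ge\zeta_0$ and (3) holds, then with probability at least $1-\delta$ the following statements hold for all $\lambda\ge0$.*

*(i) If $(1+\eta)\lambda_-\le\lambda\le(1-\eta)\lambda_+$, every candidate with $\mathcal S(\mathcal G,\mathcal E)\ge\mathcal S(\mathcal G^*,\mathcal E^*)$ has exactly $K$ regimes. After relabeling, each $\mathcal G^u$ is correct for $u$, and*
$$\sum_{u=1}^K|\mathcal E^*_u\setminus\mathcal E_u|\le\ell^9\Big(\Lambda+\frac T{\zeta^2}\Big). \tag{4}$$

*(ii) If $\lambda\le(1-\eta)\lambda_-$, every maximizer of $\mathcal S$ has more than $K$ regimes.*

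*(iii) If $\lambda\ge(1+\eta)\lambda_+$, every maximizer of $\mathcal S$ has fewer than $s^*$ edges in total.*

*Proof.* See Appendix D.

Part (i) is the conclusion of the CASTOR theorem, now for the empirical score and for data-dependent candidates. Part (ii) shows that, for this score, an arbitrarily small penalty does not give the true number of regimes.

**Corollary 1.1.** *Take $\eta\le1/5$, fix $C_1>0$, and enlarge $\zeta_0$ if necessary. Under the conditions of Theorem 1, the penalty $\lambda=3/\zeta$ falls under (i), and every $\lambda\le C_1(\log T)/T$ falls under (ii).*

*Proof.* We have $(1+\eta)\lambda_-\le3/\zeta$, and $\lambda_+$ is bounded below by a positive constant (Lemma 1). Also $\zeta\lambda_-\ge\gamma\eta/s^*$, whereas (3) gives $\zeta(\log T)/T\to0$ as $\zeta\to\infty$. ∎

The minimum duration need not grow with $T$. For fixed $\zeta\ge\zeta_0$ and large $T$, condition (3) permits $T/(2\zeta\ell^{12})$ true runs and a failure probability that is exponentially small in $T$. At the other extreme, if $\zeta\ge\sqrt T$, then (4) is at most $2\ell^9\Lambda$.

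Dropping the regularity assumption costs at most a power of $\log\zeta$ in the penalty.

**Theorem 2.** *Under Assumptions 1–3 alone, Theorem 1(i) holds for the penalties $\ell^9/\zeta\le\lambda\le(1-\eta)\lambda_+$.*

*Proof.* See Appendix D.4.

## 5 EXAMPLES

Consider mechanisms $X^i_t=g_i(\mathbf{Pa}^i)+\sigma_i(\mathbf{Pa}^i)\,\epsilon^i_t$ with standard Gaussian noise ($\nu=2$) or logistic noise ($\nu=1$). The model of CASTOR is the Gaussian case with $\sigma_i\equiv1$.

**Proposition 2.** *In the model of CASTOR with continuous $g_i$, suppose that each true mechanism depends on each of its parents. Then $p^u\in\mathcal F_G$ implies $G\supseteq\mathcal G^{*,u}$. Hence $\mathcal G^{*,u}$ is the unique sparsest graph for $p^u$, and the only correct one.*

In each of the following families, $\sigma_i$ may also be fixed to one.

**Linear relationships.** Each $g_i$ is linear and each $\sigma_i$ is constant. The coefficients and $\log\sigma_i$ range over a compact box with the truth in its interior. Each true regime has a companion matrix of spectral radius less than one.

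**Non-linear relationships.** Each $g_i$ and $\log\sigma_i$ is a sigmoid or tanh network of fixed architecture with an affine output layer. The weights range over a compact box with the truth in its interior. The networks may be overparametrized.

**Nonparametric relationships.** The noise is Gaussian. Each $g_i$ and $\log\sigma_i$ is any $b$-Lipschitz function, bounded by $b$, of the parents clipped to $[-b,b]$. The true functions have supremum norm less than $b$.

**Proposition 3.** *These families satisfy Assumptions 1, 3 and 4. In the first two, $H=O(\log\zeta)$. In the third, $H=O(\zeta^{2d(L+1)})$.*

Both propositions are proved in Appendix E.

## 6 RELATED WORKS

**Causal structure learning with several regimes.** The closest work is CASTOR (Rahmani & Frossard, 2023). Its comparison of limiting scores follows Liu & Kuang (2023) and Brouillard et al. (2020). Our $\lambda_+$ is a sharp form of the small-penalty condition in those arguments.

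FANTOM (Rahmani & Frossard, 2025) proves identifiability under non-Gaussian or heteroscedastic noise. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) prove identifiability of Markov switching models. These are statements about distributions. They complement Theorem 1, which turns uniqueness of the sparsest graph into recovery from a finite trajectory. SPACETIME (Mameche et al., 2025) has a consistent description-length score for a graph shared by all regimes. Saggioro et al. (2020) and Zan et al. (2026) take the number of regimes as known. To our knowledge, none of these works gives a finite-sample guarantee uniform over admissible partitions, or a necessary condition on the penalty.

**Segmentation and clustering.** Bardet et al. (2012) and Davis & Yau (2013) prove consistency of penalized segmentation, and Mazhar et al. (2018) also cluster the segments. Their criteria charge for changes, which (2) does not. Kaddouri & Ndaoud (2026) obtain sharp misclassification rates in slowly mixing Gaussian hidden Markov models.

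It has long been known that hard assignment biases likelihood estimates (Bryant & Williamson, 1978). The effect of superfluous groups has also been studied for panel data (Bonhomme & Manresa, 2015; Liu et al., 2020). There the units to be grouped are given. Here their boundaries are optimized too, and this produces the constant $\gamma$. Dunlap (2015) studies a related Brownian problem with a cost per switch in place of a minimum duration.

## 7 CONCLUSION

The CASTOR score recovers regimes and graphs precisely when its penalty lies between $\lambda_-$ and $\lambda_+$, up to factors that tend to one as $\zeta$ grows. The result concerns the global maximizer, not the convergence of the EM iterations. It requires compact classes and stable regimes, and $\zeta_0$ is not explicit. We characterize and bound $\gamma$, but we do not know a closed form for it.

## A ASSUMPTIONS AND FIRST CONSEQUENCES

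The letters $c,C$ denote positive constants that depend only on the model and on $\eta$. They may change from line to line.

**Assumption 1** *(Compact classes).* Each $\mathcal F_G$ is nonempty and compact for $\operatorname{dist}$, and $|\log f|\le Cw$ for all $f\in\mathcal F$.

**Assumption 2** *(Distinct and sparsest regimes).* The $p^u$ are distinct, $p^u\in\mathcal F_{\mathcal G^{*,u}}$, and $p^u\notin\mathcal F_G$ whenever $|G|<s_u$.

**Assumption 3** *(Stability).* We have $\mathbb Ee^{c|Y_1|^\nu}\le C$ and $\mathbb Ee^{c|\epsilon_t|^\nu}\le C$. There is $\rho\in(0,1)$ such that every trajectory of each regime, run alone from any initial value, satisfies
$$|Z_t|\le C\Big(\rho^t|Y_1|+\sum_{k=1}^t\rho^{t-k}(1+|\epsilon_k|)\Big).$$

**Assumption 4** *(Regularity).* The following hold for each $u$.

(a) There is $\alpha\in(0,1]$ such that $\operatorname{dist}(f,p^u)\le C\Delta_u(f)^\alpha$ for all $f\in\mathcal F$.

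(b) The class $\mathcal F_{\mathcal G^{*,u}}$ contains densities $f_\theta$, for all real $\theta$ near $0$, such that
$$|\log(f_\theta/p^u)|\le C|\theta|w,\qquad |\log(f_\theta/p^u)-\theta\phi|\le C\theta^2w^2,$$
for some function $\phi$ with $\mathbb E_u\phi^2=1$.

Part (b) is used only for Theorem 1(ii).

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(a) Regime $u$ has a unique stationary law. Its density is bounded below on compact sets, and $\mathbb E_ue^{cw}<\infty$. Started from $Y_1=y$, the law of $Z_t$ is within $Ce^{-ct}(1+|y|)$ of it in total variation.*

*(b) For $f\in\mathcal F$ and $r=\log(f/p^u)$,*
$$\Delta_u(f)=\mathbb E_u(e^r-1-r)\ge\mathbb E_u\frac{r^2}{2+|r|}.$$

*(c) There is $\Delta_0>0$ with the following property. Say that $f$ is near $u$ if $\Delta_u(f)<\Delta_0$. Then $f$ is near at most one regime, and if $f\in\mathcal F_G$ is near $u$, then $p^u\in\mathcal F_G$. Moreover, $\lambda_+\ge\Delta_0\min_u\pi_u/s^*$.*

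*Proof.* (a) We use Harris' theorem (Hairer & Mattingly, 2011). Suppose that a kernel $P$ satisfies $PV\le V/2+C$ for some $V\ge0$, and dominates a nonzero measure on each sublevel set of $V$. Then $P$ has a unique invariant law, and $P^n(z,\cdot)$ is within $Ce^{-cn}(1+V(z))$ of it in total variation.

Apply this to a high power of the kernel of $Z_t$, with $V=|z|$. Assumption 3 gives the drift condition. The $(L+1)$-step kernel has a positive continuous density, which gives both the domination and the lower bound on the stationary density. Assumption 3 and Jensen's inequality bound $\mathbb Ee^{cw(Z_t)}$ uniformly in $t$, and this bound passes to the limit.

(b) We have $\mathbb E_ue^r=1$, and $e^r-1-r\ge r^2/(2+|r|)$ for all real $r$.

(c) The function $\Delta_u$ is Lipschitz for $\operatorname{dist}$. By (a), (b) and continuity of the densities, it vanishes only at $p^u$. It therefore has a positive minimum on each $\mathcal F_G$ that does not contain $p^u$. Likewise, $\max(\Delta_u,\Delta_v)$ has a positive minimum on $\mathcal F$ for $u\ne v$. Take $\Delta_0$ below these finitely many minima. A list containing a density near each regime has at least $s^*$ edges, which gives the bound on $\lambda_+$. ∎

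## B PROOF OF PROPOSITION 1

Concatenating sets shows that $M_n$ is superadditive, so $M_n/n\to M$. The empty set gives $M\ge0$. Passing to complements and replacing $B$ by $-B$ gives $M_n(-\mu)=M_n(\mu)+n\mu$. Since $M(0)\ge\mathbb EB(1)_+=(2\pi)^{-1/2}$, we have $\gamma\ge1/\pi$.

Let $W(s)=B(s)-\mu s$. Then
$$V:=M(\mu)+M(-\mu)=\lim_n\frac1n\,\mathbb E\sup_{E\in\mathcal A_n}\big(W(E)-W(E^c)\big).$$
An open unit interval contains at most one boundary point of $E$. Hence $V\le\mathbb E\max(R_1,R_2)$, where
$$R_1=2\max_{[0,1]}W-W(1),\qquad R_2=W(1)-2\min_{[0,1]}W.$$
Given $W(1)=x$, the maximum exceeds $y\ge x_+$ with probability $e^{-2y(y-x)}$. So $R_1^2-W(1)^2$ is exponential with mean $2$, and by symmetry the same holds for $R_2$. Both $R_i$ are at least $|W(1)|$. Therefore
$$V^2\le\mathbb E\big(R_1^2+R_2^2-W(1)^2\big)=5+\mu^2.$$
Thus $M$ is finite, and $2M(\mu)M(-\mu)=(V^2-\mu^2)/2\le5/2$. ∎

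## C UNIFORM CONTROL OF THE LIKELIHOOD

From now on, (3) holds and $\zeta$ is large. Let $k(E)$ be the number of runs of $E$, and put
$$N=T/\zeta,\qquad Q_0=\Lambda+T/\zeta^2\le2N/\ell^{12},\qquad Q(E)=k(E)+Q_0.$$
The symbol $o(\cdot)$ refers to $\zeta\to\infty$. It is uniform in $T$, $\delta$, $\mathcal E^*$, and the sets and densities considered.

Fix a $\zeta^{-2}$-net of $\mathcal F$ of size $e^H$. An event is *negligible* if its probability is at most $Ce^{-c\ell\Lambda}$. We discard at most $Ce^H$ negligible events in all. Since $\Lambda\ge\max(H,1)$, their union has probability at most $e^{-\Lambda}\le\delta$. All estimates below hold outside this union.

A set $E$ is *admissible* if all runs of $E$ and of its complement have at least $\zeta$ points. Cells of admissible partitions are admissible. For such a set,
$$k(E\cap\mathcal E^*_u)\le|E\cap\mathcal E^*_u|/\zeta+2J. \tag{5}$$
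Finally, define
$$R(E,f)=\sum_u\ \sum_{t\in E\cap\mathcal E^*_u}\log\frac{f(Z_t)}{p^u(Z_t)}.$$

### C.1 CONCENTRATION OVER ALL SETS OF TIMES

We first show that, outside a negligible event,
$$\Xi:=\sum_{t\le T}w(Z_t)\mathbf 1\{w(Z_t)>\ell^2\}\le\ell Q_0. \tag{6}$$
Fix $\rho_1\in(\rho,1)$. For $n\ge\zeta$ we have $C\rho^n\le\rho_1^n$. Chaining Assumption 3 along the true runs therefore gives
$$|Z_t|\le C\sum_{k=0}^t\rho_1^{t-k}\xi_k,\qquad \xi_0=|Y_1|,\quad\xi_k=1+|\epsilon_k|.$$
The function $\psi(s)=2\big((1+s)^\nu-\ell^2/2\big)_+$ is convex and nondecreasing, and $\psi(0)=0$. By Jensen's inequality,
$$\Xi\le\sum_t\psi(|Z_t|)\le\sum_{k=0}^T\psi(C\xi_k).$$
The last terms are independent, and $\mathbb Ee^{c\psi(C\xi_k)}\le1+Ce^{-c\ell^2}\le1+\zeta^{-2}$. So (6) fails with probability at most $\exp(2T/\zeta^2-c\ell Q_0)$, which is negligible.

**Lemma 2.** *Fix $u$ and a bounded measurable $\varphi$, and let $\sigma^2=\mathbb E_u\varphi^2$. Outside a negligible event, every $E\subset\mathcal E^*_u$ satisfies*
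$$\Big|\sum_{t\in E}\big(\varphi(Z_t)-\mathbb E_u\varphi\big)\Big|\le\ell^2\sigma\sqrt{|E|Q(E)}+\ell^4\|\varphi\|_\infty Q(E).$$

*Proof.* Assume $\|\varphi\|_\infty=1$, fix $E$, and put $q=\ell^2$. Call $t$ *good* if $[t-q+1,t]\subset E$ and $|Y_{t-q+1}|\le\ell^2$. Whether $t$ is good is known at time $t-q$. At most $qk(E)+\Xi$ points of $E$ are not good.

Let $t$ be good, and condition on the data up to time $t-q$. By Lemma 1(a), $\varphi(Z_t)$ has conditional mean within $\zeta^{-4}$ of $\mathbb E_u\varphi$, and conditional variance at most $\sigma^2+\zeta^{-4}$. Along each residue class modulo $q$, the conditionally centered good terms are martingale differences bounded by $2$.

Freedman's (1975) inequality says that such a sum, with total conditional variance at most $V$, exceeds $\sqrt{2Vy}+2y$ in absolute value with probability at most $2e^{-y}$. Add over the classes and use Cauchy–Schwarz. With probability at least $1-2qe^{-y}$, the centered good terms sum in absolute value to at most
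$$\sqrt{2q|E|(\sigma^2+\zeta^{-4})y}+2qy.$$

Take $y=4\ell Q(E)$. A set with $k$ runs is determined by $2k$ boundaries among $T+1$ positions, so
$$\sum_Ee^{-4\ell k(E)}\le(1+e^{-2\ell})^{T+1}\le e^{2T/\zeta^2}.$$
The union of the failure events over all $E$ is therefore negligible. The remaining points and the centering errors contribute at most $2(qk(E)+\Xi)+T\zeta^{-4}\le5\ell^2Q(E)$. Since $|E|\zeta^{-4}\le Q(E)$, the claim follows. ∎

For $r=\log(f/p^u)$, write $\bar r=r\,\mathbf 1\{w\le\ell^2\}$. By Assumption 1, Lemma 1(a) and (6),
$$\|\bar r\|_\infty\le C\ell^2,\qquad\mathbb E_u|r-\bar r|\le\zeta^{-4},\qquad\sum_t|r-\bar r|(Z_t)\le C\ell Q_0. \tag{7}$$
Similarly, if $\operatorname{dist}(f,f')\le\zeta^{-2}$, then for all $E$ and $u$,
$$|R(E,f)-R(E,f')|\le\ell^4T\zeta^{-2}+C\Xi\le2\ell^4Q_0,\qquad|\Delta_u(f)-\Delta_u(f')|\le C\zeta^{-2}. \tag{8}$$

**Lemma 3.** *For all $u$, all $f\in\mathcal F$ and all $E\subset\mathcal E^*_u$,*
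$$\big|R(E,f)+\Delta_u(f)|E|\big|\le\Delta_u(f)|E|/\ell+\ell^8Q(E).$$

*Proof.* Let $f$ belong to the net. Lemma 1(b) gives $\mathbb E_u\bar r^2\le C\ell^2\Delta_u(f)$. By Lemma 2 and (7), the left side is at most
$$C\ell^3\sqrt{\Delta_u(f)|E|Q(E)}+C\ell^6Q(E)\le\Delta_u(f)|E|/\ell+C\ell^7Q(E).$$
Now use (8) to pass to all $f$. ∎

Assumption 4 has not been used so far.

### C.2 BROWNIAN APPROXIMATION NEAR A TRUE REGIME

Cut each run of $\mathcal E^*_u$ into consecutive *blocks* of $\ell\zeta$ points, followed by a shorter *remainder*. There are at most $N/\ell$ blocks, and the remainders contain at most $J\ell\zeta$ points.

A *trace* of $E$ on block $b$ is a union $E_b\subset(0,\ell]$ of at most $\ell$ intervals $(s,s']$, such that the $n$-th point of the block lies in $E$ exactly when $n/\zeta\in E_b$. For any choice of traces,
$$|E\cap\mathcal E^*_u|/\zeta=\sum_b|E_b|+O(J\ell+N/\zeta)=\sum_b|E_b|+o(N/\ell^9). \tag{9}$$

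**Lemma 4.** *Fix $u$ and $f\in\mathcal F$ with $\vartheta:=\zeta\Delta_u(f)\le\ell^9$, and put $\beta=\zeta^{-\alpha/2}$. There is a deterministic $a\ge0$ with*
$$a^2=\zeta\,\mathbb E_u\bar r^2+o(1),\qquad a^2\le(2+\beta)\vartheta.$$
*On an enlarged probability space there are independent standard Brownian motions $B_b$ such that, outside a negligible event, every admissible $E$ and all its traces satisfy*
$$R(E\cap\mathcal E^*_u,f)+\Delta_u(f)|E\cap\mathcal E^*_u|=a\sum_bB_b(E_b)+o(N). \tag{10}$$

*Proof.* **Step 1: reduction to a martingale.** Assumption 4(a) gives $\|\bar r\|_\infty\le C\ell^4(\ell^9/\zeta)^\alpha\le\beta$. Hence $\mathbb E_u\bar r^2\le(2+\beta)\Delta_u(f)$ by Lemma 1(b). Define
$$h(y)=\mathbb E_u[\bar r\mid Y=y],\qquad U=\bar r-h,\qquad v(y)=\mathbb E_u[U^2\mid Y=y],\qquad a^2=\zeta\,\mathbb E_uv.$$
Then $|h|\le\beta$, $|U|\le2\beta$ and $v\le\beta^2$. Since $\mathbb E_u[r\mid Y]\le0$, (7) gives $\mathbb E_u|h|\le\Delta_u(f)+\zeta^{-4}$. So $\mathbb E_uh^2$ and $\mathbb E_uv^2$ are both at most $3\beta\ell^9/\zeta$. The claims about $a$ follow from $\mathbb E_uv=\mathbb E_u\bar r^2-\mathbb E_uh^2$.

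By Lemma 2, for $\varphi\in\{h,v\}$ and every $E'\subset\mathcal E^*_u$ with at most $2N$ runs,
$$\Big|\sum_{t\in E'}\big(\varphi(Y_t)-\mathbb E_u\varphi\big)\Big|\le\beta^{1/3}N. \tag{11}$$

The part of $E$ in the remainders has at most $J(\ell+2)$ runs. By Lemma 3, it contributes $O(\ell^9Q_0)=o(N)$ to the left side of (10). By (7) and (11), the rest of that left side equals $\sum U(Z_t)+o(N)$, where the sum runs over the points of $E$ in the blocks.

**Step 2: embedding.** We use the Skorokhod embedding (Hall & Heyde, 1980, Appendix I). A centered law on $[-2\beta,2\beta]$ is the law of a Brownian motion at its exit from an independently drawn subinterval of $[-2\beta,2\beta]$. The mean exit time equals the variance of the law.

Apply this to the law of $U(Z_t)$ given $Y_t$. Attach to time $t$ a stopped path, drawn with fresh randomness from its conditional law given $Y_t$ and given that its endpoint is $U(Z_t)$. Given all earlier data and paths, this is a stopped Brownian path, and its duration $\tau_t$ has mean $v_t=v(Y_t)$.

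Concatenate the paths of block $b$ and append an independent Brownian motion. By the strong Markov property, the resulting processes $W_b$ are independent Brownian motions. Numbering the times within a block, we have
$$\sum_{t\le n}U(Z_t)=W_b\Big(\sum_{t\le n}\tau_t\Big).$$
Define $B_b$ by $aB_b(s)=W_b(a^2s)$, with $B_b=W_b$ if $a=0$.

**Step 3: the clock is almost linear.** At any moment before the exit, the expected remaining duration is at most $4\beta^2$. Working conditionally on the past, this gives $\mathbb E(\tau_t-s)_+\le4\beta^2\,\mathbb P(\tau_t>s)$. Integrating against $n(n-1)s^{n-2}$ and iterating, we obtain $\mathbb E\tau_t^n\le n!\,(4\beta^2)^{n-1}v_t$. Summing the exponential series gives
$$\mathbb E\exp\big(\pm(\tau_t-v_t)/\beta\big)\le e^{5v_t}.$$
The maximal inequality for nonnegative supermartingales now shows that, in block $b$,
$$\max_n\Big|\sum_{t\le n}(\tau_t-v_t)\Big|\le\beta\Big(5\sum_tv_t+\chi_b\Big),\qquad\mathbb P(\chi_b>y\mid\text{past})\le2e^{-y},$$
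for some $\chi_b\ge0$. Thus $\mathbb E[e^{\chi_b/2}\mid\text{past}]\le3$, and the event $\sum_b\chi_b>N$ is negligible. By (11), the sum of $v_t$ over all blocks is at most $4\ell^9N$.

In each block, choose the prefix maximizing $|\sum_{t\le n}(v_t-a^2/\zeta)|$. Group these prefixes by the sign of the sum, and apply (11) to the two unions. The maxima add up to at most $2\beta^{1/3}N$. Altogether, the clock errors
$$\Theta_b=\sup_{s\le\ell}\Big|\sum_{t\le\zeta s}\tau_t-a^2s\Big|\qquad\text{satisfy}\qquad\sum_b\Theta_b\le3\beta^{1/3}N.$$

**Step 4: removing the time change.** Let $s_0$ range over the multiples of $\ell^{-2}$ in $[0,a^2\ell]$, of which there are at most $3\ell^{12}+1$. Put
$$\omega_b=\max_{s_0}\ \sup_{s\ge0}\big(|W_b(s)-W_b(s_0)|-\ell|s-s_0|\big).$$
For each $s_0$, the supremum exceeds $y$ with probability at most $4e^{-2\ell y}$. Hence $\mathbb Ee^{\ell\omega_b}\le5(3\ell^{12}+1)\le\ell^{13}$. By independence, $\sum_b\omega_b\le14N\ell^{-2}\log\ell$ except with the negligible probability $e^{-N/\ell}$.

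Comparing with the nearest grid point gives
$$\sup_{s\le\ell}\Big|\sum_{t\le\zeta s}U(Z_t)-aB_b(s)\Big|\le2\omega_b+2/\ell+\ell\Theta_b.$$
The right sides add up to $o(N/\ell)$. Each trace has at most $2\ell$ endpoints, so (10) follows. ∎

We combine Lemma 4 with Gaussian concentration (Boucheron et al., 2013, Chapter 5). A supremum of jointly Gaussian variables, each of variance at most $V$, deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2V)}$. With $V=3\ell^9N$ and $y=N/\ell$, this probability is negligible by (3). Each sum of blockwise suprema below has this form, and is therefore within $o(N)$ of its mean.

### C.3 THE GAIN OF ONE ESTIMATED REGIME

**Lemma 5.** *Fix $\kappa\in(0,1/4)$, and then fix a sufficiently large $A$. Say that $f$ tracks $u$ if $\zeta\Delta_u(f)\le A$. For large $\zeta$, every admissible $E$ and every $f\in\mathcal F$ satisfy*
$$R(E,f)\le\kappa N+\frac\gamma\zeta\sum_{u\text{ tracked by }f}|\mathcal E^*_u\setminus E|-(1-\kappa)\sum_{u\text{ not tracked by }f}\Delta_u(f)\,|E\cap\mathcal E^*_u|.$$

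The second term involves the part of the true regime that $E$ omits. This keeps the bound sharp when it is summed over any number of cells.

*Proof.* Fix $u$ and a net point $f$, and write $\vartheta=\zeta\Delta_u(f)$ and $E'=E\cap\mathcal E^*_u$. By (8), it suffices to prove
$$R(E',f)+(1-\kappa)\Delta_u(f)|E'|\le\kappa N/(2K)+o(N)\qquad\text{if }\vartheta\ge A-1, \tag{12}$$
$$R(E',f)-\gamma|\mathcal E^*_u\setminus E|/\zeta\le o(N)\qquad\text{if }\vartheta\le A+1. \tag{13}$$
We use the traces whose endpoints are multiples of $1/\zeta$. Such a trace cuts $(0,\ell]$ into alternating intervals of $E_b$ and of its complement. All but the first and last have length at least one. The suprema below run over all sets with this property.

**First case: $\vartheta>\ell^9$.** Lemma 3 and (5) give $R(E',f)\le-(1-2/\ell)\Delta_u(f)|E'|+o(N)$, which implies (12).

**Second case: $A-1\le\vartheta\le\ell^9$.** By (9) and (10), the left side of (12) is at most
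$$\sum_b\sup_{E_b}\big(aB_b(E_b)-\kappa\vartheta|E_b|\big)+o(N).$$
An interval touching an end of the block contributes at most the supremum of a Brownian motion with variance $a^2$ and drift $-\kappa\vartheta$. This supremum has mean $a^2/(2\kappa\vartheta)\le2/\kappa$.

Cut the other intervals into pieces with lengths in $[1,2)$. Their left endpoints lie in distinct intervals $[n,n+1)$. A piece starting in $[n,n+1)$ contributes at most $(a\Omega_n-\kappa\vartheta)_+$, where $\Omega_n$ is the oscillation of $B_b$ on $[n,n+3]$. Moreover,
$$\mathbb E(a\Omega_n-\kappa\vartheta)_+\le\frac{a^3\,\mathbb E\Omega_n^3}{(\kappa\vartheta)^2}\le\frac C{\kappa^2\sqrt\vartheta}\le\frac\kappa{2K}$$
when $A$ is large. The sum of the suprema thus has mean at most $\kappa N/(2K)+o(N)$. Concentration gives (12).

**Third case: $\vartheta\le A+1$.** Now $a$ is bounded and $\vartheta\ge a^2/2-o(1)$. The left side of (13) is at most
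$$\sum_b\sup_{E_b}\Big(aB_b(E_b)-\tfrac{a^2}2|E_b|-\gamma(\ell-|E_b|)\Big)+o(N).$$
If $a=0$, the suprema are nonpositive. Otherwise put $\mu=a/2-\gamma/a$. The expression in brackets equals $a(B_b(E_b)-\mu|E_b|)-\gamma\ell$.

If the first or last interval is shorter than one, merge it with its neighbor. This produces a member of $\mathcal A_\ell$, and changes the expression by at most a random amount of bounded mean. The expected supremum is therefore at most $\ell(aM(\mu)-\gamma)+O(1)$.

We have $aM(\mu)\le\gamma$. Otherwise $M(\mu)>\gamma/a$ and $M(-\mu)=M(\mu)+\mu>a/2$, so $2M(\mu)M(-\mu)>\gamma$, contradicting the definition of $\gamma$. The sum of the suprema thus has mean at most $O(N/\ell)$. Concentration gives (13). ∎

## D PROOFS OF THEOREMS 1 AND 2

Put $c_0=\gamma\eta/s^*$. Fix $\kappa\in(0,1/4)$ with $2(K+1)\kappa<\eta c_0$. In particular, $\kappa<\min(\eta,c_0,\eta^2\gamma)$. Fix $A$ large enough for Lemma 5 and such that $A\eta/2>K+\gamma K+\gamma s^*$. For large $\zeta$, a density that tracks $u$ is near $u$.

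Consider a candidate with $m$ cells, $s\ge m$ edges in total, and densities $f^j$ attaining its score. Its *gain* is
$$\Gamma=\sum_jR(\mathcal E_j,f^j)-\lambda T(s-s^*).$$
The gain differs from $T\mathcal S(\mathcal G,\mathcal E)$ by a quantity common to all candidates. The truth has $\Gamma\ge0$.

Let $m_u$ be the number of $f^j$ that track $u$, and put
$$D=\sum_u\ \sum_{j:\,f^j\text{ does not track }u}\Delta_u(f^j)\,|\mathcal E_j\cap\mathcal E^*_u|.$$
Let $n_u$ count the points of $\mathcal E^*_u$ in cells whose density does not track $u$. Then $\sum_un_u/\zeta\le D/A$, and
$$\sum_{j:\,f^j\text{ tracks }u}|\mathcal E^*_u\setminus\mathcal E_j|=(m_u-1)\pi_uT+n_u.$$
We may also assume $A\ge\gamma/\kappa$. Summing Lemma 5 over the cells then gives
$$\Gamma\le m\kappa N+\gamma N\sum_u(m_u-1)\pi_u-D/2-\lambda T(s-s^*). \tag{14}$$

### D.1 PENALTIES INSIDE THE WINDOW GIVE RECOVERY

Let $\lambda$ be as in (i), and suppose $\Gamma\ge0$. For every $u$,
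$$\lambda Ts_u\ge(1+\eta)\gamma\pi_uN,\qquad\lambda T\ge c_0N. \tag{15}$$
For each $u$, choose an index $j(u)$ minimizing $\Delta_u(f^j)$.

**Every true regime is represented.** Suppose that no $f^j$ is near some regime. Then $D\ge\eta\Delta_0T$. Let $s'$ be the total number of edges over the distinct chosen indices. We have
$$T\sum_u\pi_u\Delta_u(f^{j(u)})\le D+AN.$$
The definition of $\lambda_+$ therefore gives $\lambda T(s^*-s')\le(1-\eta)(D+AN)$. This is also true, trivially, when $s'\ge s^*$.

By (15) and Lemma 1(c), the positive terms of Lemma 5 for any cell $j$ total at most $\lambda T|\mathcal G^j|$. Use this bound for the unchosen cells, and the bound $(\gamma+\kappa)N$ for the chosen ones. We obtain
$$\Gamma\le K(\gamma+\kappa)N-(1-\kappa)D+(1-\eta)(D+AN)\le CN-(\eta-\kappa)\eta\Delta_0\zeta N<0,$$
a contradiction. So each $f^{j(u)}$ is near $u$, and the indices $j(u)$ are distinct.

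**There is no extra regime or edge.** By Lemma 1(c) and Assumption 2,
$$s-s^*\ge\sum_u(m_u-1)_+s_u,\qquad m\le K+s-s^*.$$
If $s>s^*$, then (14) and (15) give
$$\Gamma\le(K+s-s^*)\kappa N-\frac\eta{1+\eta}\lambda T(s-s^*)\le(s-s^*)N\big((K+1)\kappa-\eta c_0/2\big)<0.$$
Hence $s=s^*$ and $m=K$, and each $\mathcal G^{j(u)}$ is correct for $u$. Relabel so that $j(u)=u$.

**Few points are misassigned.** Let $\mathrm{Err}$ be the left side of (4). Each run of $\mathcal E_u\cap\mathcal E^*_u$ either begins a true run or directly follows a run of some $\mathcal E_j\cap\mathcal E^*_u$ with $j\ne u$. Together with (5), this gives
$$\sum_{j,u}Q(\mathcal E_j\cap\mathcal E^*_u)\le C(Q_0+\mathrm{Err}/\zeta).$$
For $j\ne u$ we have $\Delta_u(f^j)\ge\Delta_0$. By Lemma 3,
$$0\le\Gamma\le-\Delta_0\,\mathrm{Err}/2+C\ell^8(Q_0+\mathrm{Err}/\zeta).$$
Thus $\mathrm{Err}\le\ell^9Q_0$ for large $\zeta$. This proves (i).

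### D.2 SMALL PENALTIES LEAD TO EXTRA REGIMES

Let $\lambda\le(1-\eta)\lambda_-$, so that $\lambda T\le\gamma N$. Consider a candidate with $m\le K$. If some $m_u=0$, then $D\ge A\eta N$, and (14) is negative by the choice of $A$. Otherwise every $m_u=1$ and $s\ge s^*$, so $\Gamma\le K\kappa N$. It remains to construct a candidate with a larger gain.

**The two densities.** Take $u$ maximizing $\pi_u/s_u$, and fix $\mu$ with $2M(\mu)M(-\mu)\ge\gamma-\kappa$. Put $a_+=2M(-\mu)$ and $a_-=2M(\mu)$, so that $a_+-a_-=2\mu$.

For the curve in Assumption 4(b), Lemma 1(a,b) and Taylor's formula give $\Delta_u(f_\theta)=\theta^2/2+O(|\theta|^3)$. Apply Lemma 4 to $f^0=f_{1/\sqrt\zeta}$, for which $a=1+o(1)$. Define $f^\pm=f_{\pm a_\pm/(a\sqrt\zeta)}$. Then $\zeta\Delta_u(f^\pm)=a_\pm^2/2+o(1)$.

The truncated log-ratios satisfy $\|\bar r^\pm\mp(a_\pm/a)\bar r^0\|_\infty\le C\ell^4/\zeta$. By Lemma 2, the centered sums of these differences over admissible subsets of $\mathcal E^*_u$ are $o(N)$. Combining this with (7), (9) and (10), every admissible $E\subset\mathcal E^*_u$ satisfies
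$$R(E,f^\pm)=\sum_b\Big(\pm a_\pm B_b(E_b)-\tfrac{a_\pm^2}2|E_b|\Big)+o(N). \tag{16}$$

**The partition.** In each block, choose $E_b\in\mathcal A_\ell$ maximizing $B_b(E_b)-\mu|E_b|$ to within one. Label the $n$-th point $+$ if $n/\zeta\in E_b$, and $-$ otherwise. Give each remainder the label of the preceding point. A true run containing no block is labeled $+$.

This splits $\mathcal E^*_u$ into two cells whose runs have at least $\zeta$ points. Give both the graph $\mathcal G^{*,u}$, with densities $f^\pm$. Keep the other true regimes with their true densities. An empty cell is discarded, which only lowers the penalty.

By (16), the total log-likelihood ratio is
$$\sum_b\Big[(a_++a_-)\big(B_b(E_b)-\mu|E_b|\big)-a_-B_b(\ell)-\tfrac{a_-^2}2\ell\Big]+o(N).$$
By Proposition 1, each bracket has mean
$$\ell\big((a_++a_-)M(\mu)-a_-^2/2+o(1)\big)=\ell\big(2M(\mu)M(-\mu)+o(1)\big).$$
There are $(\pi_u-o(1))N/\ell$ blocks. By concentration,
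$$\Gamma\ge(\gamma-\kappa)\pi_uN-\lambda Ts_u-o(N)\ge(\eta^2\gamma-\kappa-o(1))N>K\kappa N.$$
This proves (ii).

### D.3 LARGE PENALTIES LEAD TO MISSING EDGES

Let $\lambda\ge(1+\eta)\lambda_+$. For large $\zeta$, Lemma 1(c) gives $\lambda T\ge(\gamma+1)N$. By Lemma 5, each cell has $R(\mathcal E_j,f^j)\le(\gamma+1)N$. Since $m\le s$, every candidate with $s\ge s^*$ has $\Gamma\le(\gamma+1)s^*N$.

By compactness, some list attains $\lambda_+$. Let $s'<s^*$ be its number of edges. Assign each whole true regime $u$ to a member of the list minimizing $\Delta_u$, and discard unused members. The resulting partition is admissible. By Lemma 3, its gain is at least
$$\big(\lambda-(1+1/\ell)\lambda_+\big)T(s^*-s')-o(N)\ge(\eta-1/\ell)\lambda_+\zeta N-o(N).$$
This exceeds $(\gamma+1)s^*N$ for large $\zeta$. This proves (iii) and completes the proof of Theorem 1. ∎

### D.4 PROOF OF THEOREM 2

Let $D'=\sum_{j,u}\Delta_u(f^j)|\mathcal E_j\cap\mathcal E^*_u|$. Lemma 3, (5) and $m\le s$ give
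$$\Gamma\le-(1-1/\ell)D'+\ell^8N+s\cdot o(N)-\lambda T(s-s^*).$$
Since $\lambda T\ge\ell^9N$, this is negative when $s>s^*$.

When $s\le s^*$, the definition of $\lambda_+$ gives $\lambda T(s^*-s)\le(1-\eta)D'$. Hence $\Gamma\le2\ell^8N-(\eta-1/\ell)D'$. If no density is near some regime, then $D'\ge\eta\Delta_0\zeta N$, and again $\Gamma<0$.

So $\Gamma\ge0$ forces $s\le s^*$ and a density near each regime. By Lemma 1(c) and Assumption 2, $m=K$ and all graphs are correct. The last step of D.1 uses only Lemma 3, and gives (4). ∎

## E PROOFS FOR THE EXAMPLES

### E.1 PROOF OF PROPOSITION 2

This is the equal-variance argument of Peters & Bühlmann (2014) and Gao et al. (2020), included for completeness. Suppose that mechanisms $g$ on a graph $G$ produce $p^u$. Fix $y$ and draw $X$ from $p^u(\cdot\mid y)$. Both $\epsilon=X-g^u(X,y)$ and $\epsilon'=X-g(X,y)$ are standard Gaussian vectors.

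Number the components in a topological order of $G$, and suppose that $\epsilon'_j=\epsilon_j$ for $j<i$. Then $g_i(X,y)$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Also, $g^u_i(X,y)$ is a function of the noises of the true ancestors of $i$. So $\epsilon'_i-\epsilon_i$ is independent of $\epsilon_i$, and
$$1=\mathbb E(\epsilon_i')^2=1+\mathbb E(\epsilon'_i-\epsilon_i)^2.$$
By induction, $\epsilon'=\epsilon$ almost surely. By continuity, $g=g^u$ everywhere. Hence $G$ contains every true parent. ∎

### E.2 PROOF OF PROPOSITION 3

In all three families, $g_i$ grows at most linearly and $\sigma_i$ is bounded above and below. So $|\log f|\le Cw$. Assumption 3 follows from the companion form in the linear case, and from $|X_t|\le C(1+|\epsilon_t|)$ in the other two. For Assumption 4(b), add $\theta$ to one edge coefficient in the linear case, or to one function $g_i$ otherwise. Then rescale $\theta$. The required bounds follow from Taylor's formula, since both noise log-densities have bounded second derivatives.

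**Parametric families.** The gradient of $\log f$ in the parameter $\omega$ is at most $C(1+|z|)^{\nu+1}\le Cw^2$ on bounded parameter sets. So $\omega\mapsto f_\omega$ is Lipschitz for $\operatorname{dist}$ on such sets. This gives compactness and $H=O(\log\zeta)$.

For each graph, the function $I(\omega)=\int_{[0,1]^{d(L+1)}}\log^2(f_\omega/p^u)\,dz$ is real analytic. By Lemma 1(a,b), $I(\omega)\le C\Delta_u(f_\omega)$ on the parameter box. By analyticity in $z$, $I$ vanishes exactly where $f_\omega=p^u$.

If $I$ has no zero in the box, it is bounded below there, and Assumption 4(a) is immediate. Otherwise we use the inequality of Łojasiewicz (1959): on a compact set, the distance to the zero set of a real analytic function $I$ is at most $C|I|^\alpha$ for some $\alpha\in(0,1]$. With the Lipschitz bound, this gives Assumption 4(a).

**Nonparametric family.** Put $n=d(L+1)$. The density is a Lipschitz function of $(g_i,\log\sigma_i)_i$ in the supremum norm. Bounded Lipschitz classes on an $n$-dimensional cube are compact, with entropy $O(\varepsilon^{-n})$ at scale $\varepsilon$ (Kolmogorov & Tikhomirov, 1959). This gives Assumption 1 and the bound on $H$.

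On the cube $\mathcal C=[-b-1,b+1]^n$, the function $r=\log(f/p^u)$ is bounded and Lipschitz, uniformly in $f$. Therefore
$$\sup_{\mathcal C}|r|^{n+2}\le C\int_{\mathcal C}r^2\le C\Delta_u(f).$$
For a fixed clipped value of $z$, the function $r$ is a polynomial of degree at most two in the amounts by which the saturated coordinates exceed $b$ in absolute value. Its coefficients are bounded by $C\sup_{\mathcal C}|r|$. Hence $|r|\le Cw\sup_{\mathcal C}|r|$ everywhere, and Assumption 4(a) holds with $\alpha=1/(n+2)$. ∎
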